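\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Online Equilibrium Theorem for Dynamic Influence Maximization Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the dynamic influence maximization game of Bastopcu, Etesami, and Ba\c{s}ar, in which $m$ influencers spread limited budgets over $K$ random campaigns. Their main theorem states that if every influencer prices its budget by dual mirror descent, the resulting play is an $\epsilon$-Nash equilibrium with $\epsilon=\mathcal{O}(1/\sqrt{K})$. We give a short, self-contained proof for all $m\geq 2$ at once. One inequality about one individual bounds the total gain from deviating by the ordinary regret of mirror descent, plus a term with nonpositive mean. We need no dual function, stopping time, or convergence of the prices. We assume, as the original analysis does implicitly, that no individual starts out fully committed to an influencer. Finally, we show by an example that the stated rate is false without this condition.
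\end{abstract}

\section{Introduction}

An advertiser or a political party that runs many campaigns on one budget must decide what to spend today before it has seen tomorrow's audience. A common rule is to put a price on the budget, raising the price after overspending and lowering it after underspending. When several competitors use this rule, one would like to know that none of them has much to gain by abandoning it.

Bastopcu, Etesami, and Ba\c{s}ar \cite{BEB} study this question for influencers in a social network with DeGroot opinion dynamics \cite{DeGroot}. Their main result is that the gain from deviating, averaged over $K$ campaigns, is $\mathcal{O}(1/\sqrt K)$. It appears as \cite[Theorem~3]{BEB} for two influencers and as \cite[Theorem~4]{BEB} for more. In this work, we prove both statements by one direct argument. The idea is to compare each campaign with what would have been played in that same campaign at fixed market-clearing prices.

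\subsection{Related Works}

The argument in \cite{BEB} has three layers. It imports the stopping-time and primal-dual analysis of Balseiro, Lu, and Mirrokni \cite{BLM}, deduces a regret bound for one influencer facing i.i.d.\ rewards, and applies that bound to each player of the game. The last step has a gap. A player's reward functions contain its rivals' investments, which depend on the past through the rivals' prices, so these functions are not i.i.d. We are not aware of a later proof of the theorem.

The closest other work is that of Balseiro and Gur \cite{BG} on budget pacing in second-price auctions. They assume that expected expenditure is strongly monotone in the prices, prove that the prices converge, and obtain an approximate equilibrium in large markets. We borrow their idea of comparing with a stationary price vector. Their assumption is not available here, because expenditure is locally constant in the prices wherever all investments are held at their bounds. Reference \cite{AK} gives other conditions for the convergence of pacing, and \cite{Gaitonde} proves regret and welfare guarantees without convergence.

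Several of our ingredients are known. Lemma~\ref{lem:price} consists of the standard mirror descent estimate \cite{BT} and the price and depletion bounds of \cite{BLM}, which we reprove. Lemma~\ref{lem:mono} is a quantitative form of Rosen's diagonal strict concavity \cite{Rosen}, which \cite{BEB} obtains through Goodman's criterion \cite{Goodman}. For pairwise lottery contests, \cite{Deng} shows that demand is monotone in the prices and finds clearing prices by Brouwer's theorem. The completion of the square in Lemma~\ref{lem:key} is the one behind Fukushima's regularized gap function \cite{Fukushima}. Our contribution is to combine these ideas into inequality (\ref{eq:key}), from which the theorem follows by summation.

\subsection{Contributions and Organization}

After describing the game in Section~\ref{sec:model}, we proceed as follows:
\begin{itemize}
\item In Section~\ref{sec:single}, we record three properties of one influencer's price. They hold for every realization.
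\item In Section~\ref{sec:offline}, we show by a sum-of-squares identity that the marginal rewards are strongly monotone. Uniqueness of the offline equilibrium is a by-product.
\item In Section~\ref{sec:online}, we prove the key inequality and the main theorem, with explicit constants. The bound in expectation uses no outside result other than Brouwer's theorem. Azuma's inequality adds a tail bound.
\item In Section~\ref{sec:example}, which is not needed for the proof, we show for every $m\geq2$ that the theorem fails if fully committed individuals are allowed.
\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}

There are $m\geq2$ influencers, $n$ individuals, and $K$ campaigns. Campaign $k$ has a state $\omega_k=(x(k),T_k)$, and the states are i.i.d.\ with finite support. Here $T_k$ is the duration, and the probability vector $(x_{ij}(k))_{j\in[m]}$ is the initial opinion of individual $i$. Influencer $j$ invests $b_{ij}(k)\in[0,\bar b_j]$ in individual $i$. Its strategy $\mathbf b_j$ is \emph{feasible} if $\sum_{i,k}b_{ij}(k)\leq\alpha_jK$, where $\alpha_j>0$ is its budget rate. The investments shift the opinions, which then follow $\dot x=-Lx$ for the Laplacian $L$ of the network. The total reward of influencer $j$ is
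\begin{align}
U_j(\mathbf b)=\sum_{k=1}^K\sum_{i=1}^n\rho_{ik}\,\frac{x_{ij}(k)+b_{ij}(k)}{1+\sum_{\ell=1}^m b_{i\ell}(k)},
\qquad (\rho_{1k},\dots,\rho_{nk})=\mathbf 1^\top e^{-LT_k}.
\end{align}
Since $e^{-LT_k}$ is row-stochastic with positive diagonal, we have $\rho_{ik}>0$ and $\sum_i\rho_{ik}=n$. Thus, one campaign pays each influencer between $0$ and $n$.

\begin{definition}
The deviation gain of influencer $j$ at a profile $\mathbf b$, feasible or not, is
\[
\Gamma_j(\mathbf b)=\max_{\mathbf y_j\ \mathrm{feasible}}U_j(\mathbf y_j,\mathbf b_{-j})-U_j(\mathbf b).
\]
A feasible profile is an $\epsilon$-Nash equilibrium if $\Gamma_j(\mathbf b)\leq\epsilon K$ for all $j$.
\end{definition}

This is the equilibrium notion of \cite{BEB}. The deviation is chosen in hindsight, with all states known.

\begin{assumption}\label{as}
On the support of the states, $x_{ij}<1$ for all $i,j$. We write $\delta>0$ for the least value of $1-x_{ij}$.
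\end{assumption}

This condition is not stated in \cite{BEB}, but it is used in the proof of Theorem~2 there, where the second derivatives of the rewards are taken to be strictly negative. Proposition~\ref{prop} shows that it cannot be dropped.

\begin{algorithm}[t]
\caption{Dual Mirror Descent of \cite{BEB}, Run by All Influencers}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State \textbf{Propose:} observe $\omega_k$ and, for each $i$, solve simultaneously for $j\in[m]$
\begin{align}\label{eq:propose}
\tilde b_{ij}(k)=\argmax_{0\leq y\leq\bar b_j}\Big\{\rho_{ik}\frac{x_{ij}(k)+y}{1+y+\sum_{\ell\neq j}\tilde b_{i\ell}(k)}-\theta_j^k\,y\Big\}.
\end{align}
\State \textbf{Invest:} let $c_j(k)=\sum_i\tilde b_{ij}(k)$. If the remaining budget of $j$ covers $c_j(k)$, it invests $\hat b_{ij}(k)=\tilde b_{ij}(k)$ for all $i$. Otherwise, $\hat b_{ij}(k)=0$ for all $i$.
\State \textbf{Update:} with $g_j(k)=\alpha_j-c_j(k)$, and taking the least minimizer in case of a tie,
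\begin{align}\label{eq:update}
\theta_j^{k+1}=\argmin_{\theta\geq0}\big\{\eta_jg_j(k)\,\theta+V_{h_j}(\theta,\theta_j^k)\big\}.
\end{align}
\EndFor
\end{algorithmic}
\end{algorithm}

The influencers follow Algorithm~\ref{alg}, where $\theta_j^k$ is the price of influencer $j$ and $V_h(\nu,\theta)=h(\nu)-h(\theta)-h'(\theta)(\nu-\theta)$. The algorithm and its parameters are commonly known, so an influencer that observes the states can compute everyone's proposals. For $m=2$, it is enough to observe the opinions about oneself, since $x_{i2}=1-x_{i1}$. The information structures of \cite{BEB} play no further role.

Put $\theta_j^{\max}=n/\alpha_j+1$ and $G_j=\max\{\alpha_j,n\bar b_j\}$, so that $|g_j(k)|\leq G_j$. The regularizer $h_j$ is continuous and convex on $[0,\infty)$, differentiable on $(0,\infty)$, and $\lambda_j$-strongly convex on $[0,\theta_j^{\max}]$. Both $\theta\log\theta$ and $\theta^2/2$ qualify. The initial price is any $\theta_j^1\in[0,\theta_j^{\max}]$ at which $h_j'$ is finite. The step size satisfies $0<\eta_j\leq\lambda_j/G_j$, which holds for large $K$ when $\eta_j$ is of order $1/\sqrt K$.

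\section{Price Dynamics for a Single Influencer}\label{sec:single}

In this section, we fix an influencer and omit its index. Define
\begin{align}\label{eq:RN}
R=\frac1\eta\max_{0\leq\nu\leq\theta^{\max}}V_h(\nu,\theta^1)+\frac{\eta KG^2}{2\lambda},
\qquad
N=\Big\lceil\frac{h'(\theta^{\max})-h'(\theta^1)}{\eta\alpha}\Big\rceil .
\end{align}
Both are $\mathcal O(\sqrt K)$ when $\eta$ is of order $1/\sqrt K$.

\begin{lemma}\label{lem:price}
For every realization of the states:
\begin{enumerate}
\item[(a)] $\theta^k\in[0,\theta^{\max}]$ for all $k$;
\item[(b)] $\sum_{k=1}^K(\theta^k-\nu)g(k)\leq R$ for all $\nu\in[0,\theta^{\max}]$;
\item[(c)] the proposal is carried out in every campaign $k\leq K-N$.
\end{enumerate}
\end{lemma}

\begin{Proof}
(a) If $g(k)\geq0$, the price does not rise. Suppose that $g(k)<0$. Comparing with $y=0$ in (\ref{eq:propose}) and summing over $i$ gives $\theta^kc(k)\leq n$, so $\theta^k<n/\alpha$. The objective in (\ref{eq:update}) then has derivative at least $\lambda-\eta G\geq0$ at $\theta^k+1$. Hence $\theta^{k+1}\leq\theta^k+1<\theta^{\max}$.

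(b) The optimality condition for (\ref{eq:update}) is\footnote{If $h'(0)=-\infty$, the minimizer is positive, so every derivative that appears is finite.}
\begin{align}\label{eq:foc}
\big(\eta g(k)+h'(\theta^{k+1})-h'(\theta^k)\big)(\nu-\theta^{k+1})\geq0\quad\text{for all }\nu\geq0.
\end{align}
By the definition of $V_h$, this is the same as
\[
\eta g(k)(\theta^k-\nu)\leq V_h(\nu,\theta^k)-V_h(\nu,\theta^{k+1})+\big[\eta g(k)(\theta^k-\theta^{k+1})-V_h(\theta^{k+1},\theta^k)\big].
\]
Since $V_h(\theta^{k+1},\theta^k)\geq\frac\lambda2(\theta^{k+1}-\theta^k)^2$, the bracket is at most $\eta^2G^2/(2\lambda)$. Now sum over $k$.

(c) Taking $\nu>\theta^{k+1}$ in (\ref{eq:foc}) gives $\eta(c(k)-\alpha)\leq h'(\theta^{k+1})-h'(\theta^k)$. By telescoping and (a), the first $k$ proposals cost at most $\alpha(k+N)$. This is within the budget when $k\leq K-N$.
\end{Proof}

\section{Monotonicity of the Offline Multiplayer Game}\label{sec:offline}

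In this section, we look at one individual in one campaign and omit the indices $i$ and $k$. The investments in this individual form a vector $b$ in the box $\mathcal B=\prod_j[0,\bar b_j]$. The share of influencer $j$ and its marginal share are
\[
p_j(b)=\frac{x_j+b_j}{S},\qquad v_j(b)=\frac{\partial p_j}{\partial b_j}=\frac{1-p_j}{S},\qquad\text{where } S=1+\sum_\ell b_\ell .
\]
Let $\|\cdot\|$ be the Euclidean norm, and put $\sigma=\delta/(1+\sum_j\bar b_j)^3\leq1$.

\begin{lemma}\label{lem:mono}
Under Assumption~\ref{as}, for all $a,b,y\in\mathcal B$,
\begin{align}
\|v(b)-v(a)\|&\leq(m+1)\|a-b\|,\label{eq:lip}\\
\langle v(b)-v(a),a-b\rangle&\geq\sigma\|a-b\|^2,\label{eq:mono}\\
\sum_j\big[p_j(y_j,b_{-j})-p_j(b)\big]&\leq\langle v(b),y-b\rangle-\frac\sigma2\|y-b\|^2.\label{eq:conc}
\end{align}
\end{lemma}

\begin{Proof}
The Jacobian of $v$ is $J=S^{-2}\big((2p-\mathbf 1)\mathbf 1^\top-I\big)$. Its norm is at most $m+1$, which gives (\ref{eq:lip}). For $d\in\mathbb R^m$ and $D=\sum_jd_j$, the relation $\sum_jp_j=1$ gives
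\begin{align}\label{eq:sos}
-S^2\,d^\top Jd=\|d\|^2+D^2-2D\langle p,d\rangle=\sum_j\big[(1-p_j)d_j^2+p_j(D-d_j)^2\big].
\end{align}
As $1-p_j\geq(1-x_j)/S\geq\delta/S$, we get $d^\top Jd\leq-\sigma\|d\|^2$ on $\mathcal B$. Integrating along the segment from $a$ to $b$ gives (\ref{eq:mono}). Taking $d$ to be a coordinate vector gives $\partial^2p_j/\partial b_j^2\leq-\sigma$, and hence (\ref{eq:conc}).
\end{Proof}

We will use the following standard fact \cite{HS}. If $\mathcal Z$ is a nonempty compact convex subset of a Euclidean space and $F$ is a continuous vector field on $\mathcal Z$, then some $z\in\mathcal Z$ satisfies
\begin{align}\label{eq:VI}
\langle F(z),y-z\rangle\leq0\quad\text{for all }y\in\mathcal Z.
\end{align}
Indeed, a Brouwer fixed point of $z\mapsto\mathrm{Proj}_{\mathcal Z}(z+F(z))$ has this property. As a first application, which is not needed later, we recover \cite[Theorem~2]{BEB}.

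\begin{corollary}
Under Assumption~\ref{as}, the offline game, in which all states are known in advance, has exactly one Nash equilibrium.
\end{corollary}

\begin{Proof}
Each $U_j$ is concave in $\mathbf b_j$. The equilibria are therefore the solutions of (\ref{eq:VI}) on the set of feasible profiles, where the $(i,k)$ block of $F$ is $\rho_{ik}v$. So an equilibrium exists. If $\mathbf a$ and $\mathbf b$ are equilibria, adding their inequalities gives $\langle F(\mathbf b)-F(\mathbf a),\mathbf a-\mathbf b\rangle\leq0$, and (\ref{eq:mono}) forces $\mathbf a=\mathbf b$.
\end{Proof}

\section{Approximate Equilibrium in the Online Multiplayer Game}\label{sec:online}

In this section, Assumption~\ref{as} is in force. We stay for the moment with one individual, of weight $\rho>0$. By concavity, $b\in\mathcal B$ solves (\ref{eq:propose}) at the price vector $\theta$ if and only if
\begin{align}\label{eq:stage}
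\langle\rho v(b)-\theta,y-b\rangle\leq0\quad\text{for all }y\in\mathcal B.
\end{align}
Such a proposal exists by (\ref{eq:VI}). If $a$ is a proposal at prices $\mu$, then adding the two inequalities and using (\ref{eq:mono}) gives $\rho\sigma\|a-b\|^2\leq\langle\theta-\mu,a-b\rangle$. Thus, the proposal is unique and depends continuously on the prices. The key point is that this same inner product also controls every deviation from $b$.

\begin{lemma}\label{lem:key}
Let $b$ and $a$ be the proposals at prices $\theta$ and $\mu$, respectively, and let $C=(m+1)^2/(2\sigma^2)\geq1$. Then, for all $y\in\mathcal B$,
\begin{align}\label{eq:key}
\rho\sum_j\big[p_j(y_j,b_{-j})-p_j(b)\big]\leq\langle\mu,y-b\rangle+C\langle\theta-\mu,a-b\rangle .
\end{align}
\end{lemma}

\begin{Proof}
Completing the square, and then using (\ref{eq:lip}) and (\ref{eq:mono}), we have
\[
\langle v(b)-v(a),y-b\rangle-\frac\sigma2\|y-b\|^2\leq\frac{\|v(b)-v(a)\|^2}{2\sigma}\leq C\langle v(b)-v(a),a-b\rangle .
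\]
By (\ref{eq:stage}), the point $a$ maximizes $\langle\rho v(a)-\mu,\cdot\,\rangle$ on $\mathcal B$. Therefore,
\[
\langle\rho v(a)-\mu,y-b\rangle\leq\langle\rho v(a)-\mu,a-b\rangle\leq C\langle\rho v(a)-\mu,a-b\rangle,
\]
because the middle term is nonnegative. Add $\rho$ times the first display to the second. The terms in $v(a)$ cancel on both sides, and (\ref{eq:conc}) gives
\[
\rho\sum_j\big[p_j(y_j,b_{-j})-p_j(b)\big]-\langle\mu,y-b\rangle\leq C\langle\rho v(b)-\mu,a-b\rangle .
\]
Finally, $\langle\rho v(b),a-b\rangle\leq\langle\theta,a-b\rangle$ by (\ref{eq:stage}).
\end{Proof}

\begin{theorem}\label{thm}
Let $m\geq2$, let Assumption~\ref{as} hold, and let all influencers follow Algorithm~\ref{alg}. With $R_j$ and $N_j$ as in (\ref{eq:RN}),
\begin{align}\label{eq:main}
\E\sum_{j=1}^m\Gamma_j(\hat{\mathbf b})\leq C\sum_{j=1}^mR_j+2mn\max_jN_j .
\end{align}
Moreover, for $\zeta\in(0,1)$, with probability at least $1-\zeta$ the sum $\sum_j\Gamma_j(\hat{\mathbf b})$ exceeds this bound by at most $CW\sqrt{2K\log(1/\zeta)}$, where $W=\sum_j\theta_j^{\max}G_j$. In particular, for step sizes of order $1/\sqrt K$, the play $\hat{\mathbf b}$ is an $\epsilon$-Nash equilibrium with $\epsilon=\mathcal O(1/\sqrt K)$, both in expectation and at any fixed confidence level.
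\end{theorem}

\begin{Proof}
First, we choose the reference prices. Let $\psi_j(\theta,\omega)$ be $\alpha_j$ minus the total proposal of influencer $j$ at prices $\theta$ in state $\omega$, so that $g(k)=\psi(\theta^k,\omega_k)$. Apply (\ref{eq:VI}) to the continuous map $\theta\mapsto-\E\,\psi(\theta,\omega)$ on $\Theta=\prod_j[0,\theta_j^{\max}]$. This gives a deterministic $\mu\in\Theta$ with $\langle\mu-\theta,\E\,\psi(\mu,\omega)\rangle\leq0$ for all $\theta\in\Theta$. The vector $\theta^k$ is determined by $\omega_1,\dots,\omega_{k-1}$, and it lies in $\Theta$ by Lemma~\ref{lem:price}(a). Hence
\[
Z_k=\langle\mu-\theta^k,\psi(\mu,\omega_k)\rangle
\quad\text{satisfies}\quad
\E[Z_k\mid\omega_1,\dots,\omega_{k-1}]\leq0,\qquad|Z_k|\leq W.
\]

Next, fix a realization, and let each $\mathbf y_j$ be a best feasible response to the proposals $\tilde{\mathbf b}_{-j}$. Sum (\ref{eq:key}) over all individuals and campaigns. As $\mu\geq0$ and each $\mathbf y_j$ is within budget, the terms $\langle\mu,y-b\rangle$ add up to at most $\sum_k\langle\mu,g(k)\rangle$. In campaign $k$, the vectors $a-b$ add up to $g(k)-\psi(\mu,\omega_k)$. With $\nu=(1-1/C)\mu\in\Theta$, we obtain
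\begin{align*}
\sum_j\Gamma_j(\tilde{\mathbf b})
&\leq\sum_k\Big[\langle\mu,g(k)\rangle+C\langle\theta^k-\mu,\,g(k)-\psi(\mu,\omega_k)\rangle\Big]\\
&=C\sum_k\langle\theta^k-\nu,g(k)\rangle+C\sum_kZ_k
\ \leq\ C\sum_jR_j+C\sum_kZ_k,
\end{align*}
where the last step is Lemma~\ref{lem:price}(b).

Finally, by Lemma~\ref{lem:price}(c), the profiles $\hat{\mathbf b}$ and $\tilde{\mathbf b}$ differ in at most $\max_jN_j$ campaigns. Each such campaign changes each of the two terms of $\Gamma_j$ by at most $n$. Thus, for every realization,
\[
\sum_j\Gamma_j(\hat{\mathbf b})\leq C\sum_jR_j+2mn\max_jN_j+C\sum_kZ_k .
\]
Taking expectations proves (\ref{eq:main}). The tail bound follows from Azuma's inequality \cite{Azuma}, which states that $\mathbb P(\sum_{k\leq K}Z_k>u)\leq e^{-u^2/(2KW^2)}$ for $u>0$ and supermartingale differences bounded by $W$.
\end{Proof}

\begin{remark}
The bound (\ref{eq:main}) depends on the distribution of the states only through $\delta$. Also, the proposals depend only on the states, so a deviation leaves the rivals' play unchanged. Theorem~\ref{thm} therefore also bounds the gain from switching to any other online policy.
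\end{remark}

\section{An Example with Fully Committed Individuals}\label{sec:example}

In this section, we show that Assumption~\ref{as} is needed, even with deterministic states and with the entropic regularizer used in \cite{BEB}. In the example, the first influencer's price tends to zero slowly, and this influencer would do better by spending earlier.

\begin{proposition}\label{prop}
For every $m\geq2$, there are a game violating Assumption~\ref{as} and positive initial prices, all independent of $K$, with the following property. If $h_j(\theta)=\theta\log\theta$ and $\eta_j=\eta=\gamma/\sqrt K$ for all $j$, with $\gamma>0$ fixed, then $\Gamma_1(\hat{\mathbf b})=\Omega(\sqrt K\log K)$ as $K\to\infty$ through even values.
\end{proposition}

\begin{Proof}
We first note that proposals at positive prices are still unique. If $a$ and $b$ both solve (\ref{eq:stage}), then $\langle v(b)-v(a),a-b\rangle\leq0$. If $a_j\neq b_j$, then (\ref{eq:sos}) forces $p_j=1$, and so $v_j=0$, on the whole segment from $a$ to $b$. Since $\theta_j>0$, this gives $a_j=b_j=0$, a contradiction.

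Put $q=1/(m-1)$, $\kappa=4-2q$, and $r=2\kappa/(\kappa+8)<1$. There are two individuals, whose opinions are always $(1,0,\dots,0)$ and $(0,q,\dots,q)$. We take $L=\left(\begin{smallmatrix}1&-1\\0&0\end{smallmatrix}\right)$ and $T_k=\log(1/r)$, so the weights are $r$ and $2-r=8r/\kappa$. All caps $\bar b_j$ equal $2$. The budget rates are $\alpha_1=3$ and $\alpha_j=q$ for the rivals $j\geq2$. The rivals start from a common price and so keep a common price. We write
\[
\theta_1=\frac{rs}2,\qquad\theta_j=\frac{r(1+t)}2\quad(j\geq2),\qquad z=\kappa t-2s .
\]
The initial values are $s=z=s_1$, where $s_1>0$ is small enough in terms of $m$. We take $K$ large, so that $\eta\leq1/2$. The constants in $\mathcal O(\cdot)$ below depend only on $m$.

Suppose that $0<s\leq s_1$ and $|z|\leq s$, so that $0<t\leq3s/\kappa\leq3s/2$. Let $S_i$ be the value of $S$ at individual $i$. At individual $1$, the equations $rv=\theta$ have an interior solution, given by
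\[
S_1=\frac2{1+t+qs},\qquad Q=\frac{sS_1^2}{2}=2s+\mathcal O(s^2),\qquad\tilde b_{11}=S_1-1-Q,
\]
where the rivals invest $Q\leq 2s$ in total, in equal parts. At individual $2$, influencer $1$ invests its cap, and the rivals invest $S_2-3$ in total. Their first-order condition is
\[
\frac{(1-q)S_2+2q}{S_2^2}=\frac{\kappa(1+t)}{16},\qquad\text{so}\qquad S_2=4-\kappa t+\mathcal O(s^2).
\]
The cap is optimal for influencer $1$, because its marginal reward there is $r/\kappa+\mathcal O(s)>\theta_1$. Hence
\[
g_1=2t+2(1+q)s+\mathcal O(s^2),\qquad g_j=qz+\mathcal O(s^2)\quad(j\geq2).
\]
The update (\ref{eq:update}) multiplies each price by $e^{-\eta g_j}$. The next values $s^+$ and $z^+$ therefore satisfy
\begin{align}\label{eq:rec}
2\eta\leq\frac1{s^+}-\frac1s\leq8\eta,\qquad
|z^+|\leq(1-\eta q\kappa)s+\mathcal O(\eta s^2)\leq s-8\eta s^2\leq s^+ .
\end{align}
By induction, these estimates hold in every campaign. The values $s_k$ decrease and $t\leq3s_1/\kappa$, so no price ever exceeds its initial value. Thus $\eta\sum_{\ell\leq k}g_j(\ell)=\log(\theta_j^1/\theta_j^{k+1})\geq0$ for all $j$ and $k$, and all proposals are carried out.

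Now let influencer $1$ keep its investment in individual $2$, and invest in individual $1$ the amount $2$ for $k\leq K/2$ and $0$ afterwards. This costs exactly $3K$. The rivals' share of individual $1$ was $Q/S_1=s_k+\mathcal O(s_k^2)$. It becomes at most $Q/3\leq2s_k/3$ in the first half, and at most $Q\leq2s_k$ in the second half. By (\ref{eq:rec}), we have $2\eta(k-1)\leq1/s_k\leq1/s_1+8\eta(k-1)$. Therefore,
\[
\Gamma_1(\hat{\mathbf b})\geq r\Big(\frac14\sum_{k\leq K/2}s_k-2\sum_{k>K/2}s_k\Big)\geq\frac r\eta\Big(\frac{\log(1+4s_1\eta K)}{32}-1\Big),
\]
which is of order $\sqrt K\log K$.
\end{Proof}

\section{Conclusion and Future Directions}

In this work, we have proved the online $\epsilon$-Nash theorem of \cite{BEB}, for any number of influencers, by summing the single inequality (\ref{eq:key}). We have also shown that the theorem does not extend to fully committed individuals at the same rate.

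As a future direction, one can ask for the correct rate when such individuals are present. Our example shows only that it is no better than $\log K/\sqrt K$ for the entropic regularizer. One can also consider states that form a Markov chain, as suggested in \cite{BEB}. Independence enters our proof only through the sum $\sum_kZ_k$, so this is the one term that would need a new estimate.

\end{document}
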